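# A Short Proof of Asymptotic Normality for Multivariate Honest Forests

Claude

*Autonomous unpublished manuscript*

**Abstract**

Joint inference from a forest with several outcomes requires a multivariate central limit theorem. I give a short, self-contained proof of the variance bounds behind this result, Theorem 6.1 of Nareklishvili (2023). The trees are honest, regular and randomly split. The covariates have a density bounded above and below on a cube, the conditional mean is Lipschitz, and the conditional covariance has eigenvalues bounded away from zero and infinity. The lower eigenvalue bound replaces a coordinatewise condition in the original, which I show to be insufficient. Normality follows when the squared residuals are uniformly integrable and the subsample size is $N^\beta$ for any $0<\beta<1$. The proof rests on one observation: a leaf has small volume, and a box of small volume has few possible shapes.

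## 1 Introduction

Researchers who evaluate a policy often follow several correlated outcomes and report a confidence ellipse for them. Nareklishvili (2023) justifies such ellipses for forests by comparing a tree $T$ with its Hájek projection $\dot T$. Her main result, Theorem 6.1, bounds the entries of their covariance matrices and concludes that
$$\frac sN\operatorname{tr}\big(\mathbb V(\dot T)^{-1}\mathbb V(T)\big)\to0,\tag{1}$$
where $s$ is the subsample size and $N$ is the sample size.

The existing route to (1) has three layers. First, Wager and Athey (2018) bound a scalar projection variance through potential nearest neighbors and the tail of a gamma distribution. Second, they carry the bound from the weights to the tree, and then to double-sample trees, using a separate analysis of the leaf diameter. Finally, the scalar bounds must be assembled into a matrix bound, for which the source expands determinants.

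I propose a direct argument. A leaf holds a bounded number of points, so its volume is at most of order $\log s/s$. Up to factors of two, a box of that volume in dimension $G$ has only $O(\log^{G-1}s)$ shapes. The leaf therefore lies in a fixed set that holds $O(\log^G s)$ observations on average. These observations carry all the weight of the tree, and Cauchy–Schwarz turns this into a lower bound on the projection variance.

My contribution is the proof, which shortens each layer:

- Counting shapes replaces potential nearest neighbors and gamma asymptotics. The elementary estimate that gives the volume of the leaf also gives its diameter.
- One identity for the projection covers standard and double-sample trees, and verifies Lindeberg's condition without higher moments.
- The identity bounds the smallest eigenvalue directly, so vector outcomes need no additional step.

No result about forests is imported. Beyond elementary inequalities, I use only the Hoeffding decomposition and the Lindeberg–Feller theorem.

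The original statement needs two repairs. The conditional covariance must be nondegenerate as a matrix, since otherwise (1) can fail even when the inverse exists. Normality, though not (1), also needs a tail condition that Lipschitz moments do not supply. Section 4 states both conditions, and Appendix A.0.8 gives counterexamples.

## 2 Related Literature

Breiman (2001) introduces random forests, and Lin and Jeon (2006) describe them through potential nearest neighbors. Meinshausen (2006) uses balanced, randomized splits to make leaves shrink. Wager and Walther (2015) control all leaves at once by approximating them with a finite family of rectangles. Lemma 4.1 is a crude form of that device. Bettinger et al. (2026) revisit the geometry of random-split trees.

The closest work is Wager and Athey (2018), who prove asymptotic normality for scalar honest forests. Three ideas here are theirs: applying Cauchy–Schwarz to weights that concentrate on a small set, neglecting the conditional mean because leaves shrink polynomially, and bounding the remainder by the decomposition of Efron and Stein (1981). Peng et al. (2022) give another variance bound, with $\log^{2G-2}s$ in place of $\log^G s$, again through potential nearest neighbors.

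Li (2020) treats several test points under stability conditions on the splits and introduces the trace condition (1). Näf et al. (2023) treat outcomes in a Hilbert space. They apply the theorem of Wager and Athey to linear functionals and show that the limiting covariance is proportional to the conditional covariance. The form of the limit below is thus already known. The union of dyadic boxes that I use is the hyperbolic cross of approximation theory (Dũng et al., 2018).

## 3 Problem Formulation

Let $A_i=(Y_i,Z_i)$, $i=1,\dots,N$, be i.i.d., with $Y_i\in\mathbb R^M$ and $Z_i\in[0,1]^G$. In the source, $Z_i=g(X_i)$ is the latent group, and the map $g$ is held fixed in the asymptotic analysis. Write
$$m(z)=\mathbb E(Y_i\mid Z_i=z),\qquad \Gamma(z)=\mathbb V(Y_i\mid Z_i=z),\qquad \varepsilon_i=Y_i-m(Z_i).$$

A tree is grown on $A_1,\dots,A_s$ by axis-aligned splits, using independent randomness $\xi$. This randomness also selects an estimation sample $\mathcal I\subseteq\{1,\dots,s\}$, whose size is nonrandom and at least a constant fraction of $s$. For a box $R$, let $|R|$ be its volume and let $n(R)=\#\{i\in\mathcal I:Z_i\in R\}$.

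Fix a test point $\gamma$, and let $\ell$ be the leaf containing it. The tree predicts
$$T=\sum_{i=1}^sW_iY_i,\qquad W_i=\frac{\mathbf 1\{i\in\mathcal I,\ Z_i\in\ell\}}{n(\ell)}.$$
As usual, the tree is symmetric: reordering the observations reorders the weights, in distribution over $\xi$. The forest $\mathcal F$ averages $\mathbb E_\xi T$ over all $\binom Ns$ subsamples.

With $\mu=\mathbb ET$ and $h(A_1)=\mathbb E(T\mid A_1)-\mu$, the Hájek projections are
$$\dot T=\mu+\sum_{i=1}^sh(A_i),\qquad \dot{\mathcal F}=\mu+\frac sN\sum_{i=1}^Nh(A_i).$$
Hence $\mathbb V(\dot T)=s\,\mathbb E(hh^\top)$ and $\Sigma:=\mathbb V(\dot{\mathcal F})=\frac sN\mathbb V(\dot T)$.

Throughout, $s$ is large. The positive constants $c,C$ may change from line to line and do not depend on $s$ or $N$. The symbol $\preceq$ denotes the positive semidefinite order.

## 4 Asymptotic Properties

### 4.1 Assumptions

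**Assumption 4.1** (Honesty). *The splits depend only on $\xi$, on $Z_1,\dots,Z_s$, and on the outcomes $Y_i$ with $i\notin\mathcal I$.*

This is the operational form in which the source implements its Assumption 6.1. It covers trees that ignore the outcomes when splitting, as well as trees that divide each subsample afresh.

**Assumption 4.2** (Data Generating Process). *The density of $Z_i$ is bounded away from zero and infinity on $[0,1]^G$. The function $m$ is Lipschitz, and $\lambda I_M\preceq\Gamma(z)\preceq CI_M$ for some $\lambda>0$ and all $z$.*

The source bounds only the diagonal of $\Gamma$ from below, which allows two identical outcomes. In the additive model of its Assumption 6.2, the matrix lower bound holds when the noise is independent of the other variables and has a nonsingular covariance. I do not need ellipticity or Lipschitz second moments.

**Assumption 4.3** (Random Splits). *For some $\pi>0$, given the data, $\mathcal I$ and the earlier splits, each split uses each coordinate with probability at least $\pi/G$.*

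**Assumption 4.4** ($(\alpha,k)$-Regularity). *For fixed $\alpha>0$ and $k\ge1$, each child receives at least a fraction $\alpha$ of its parent's estimation points, and each leaf holds between $k$ and $2k-1$ of them.*

Balance may instead be measured on the training sample, as noted in Appendix A.0.2. The last assumption is used only for normality.

**Assumption 4.5** (Uniform Integrability). *As $t\to\infty$,*
$$\tau(t):=\sup_z\mathbb E\big(|\varepsilon_1|^2\mathbf 1\{|\varepsilon_1|>t\}\mid Z_1=z\big)\to0.$$

The source invokes Lindeberg's condition without verifying it. Assumption 4.5 holds in its additive model whenever the regression term is bounded. It also follows from the bounded moments of order above two that Wager and Athey (2018) assume.

### 4.2 Consistency and Asymptotic Normality

Assumptions 4.1–4.4 are in force for the lemmas. The first says that every box holds roughly its share of the points.

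**Lemma 4.1.** *There is an event $\Omega$, determined by $\mathcal I$ and the $Z_i$, with $\mathbb P(\Omega)\ge1-1/s$, on which every box $R\subseteq[0,1]^G$ satisfies*
$$cs|R|-C\log s\le n(R)\le Cs|R|+C\log s.$$

*Proof.* See Appendix A.0.1. □

Both geometric facts about the leaf follow from this estimate.

**Lemma 4.2.** *(a) There is a nonrandom set $H$ with $|H|\le C\log^G(s)/s$ such that $\ell\subseteq H$ on $\Omega$.*

*(b) For some $\delta>0$, $\mathbb E\operatorname{diam}(\ell)\le Cs^{-\delta}$.*

*Proof.* See Appendix A.0.2. □

Define $w(z)=\mathbb E(W_1\mid Z_1=z)\in[0,1]$ and $\kappa=s\,\mathbb E\,w(Z_1)^2$. Up to a negligible term, the projection is the residual multiplied by this scalar weight.

**Lemma 4.3.** *(a) We have $h(A_1)=w(Z_1)\varepsilon_1+b(A_1)$, where $|b|\le C$ and $s\,\mathbb E|b(A_1)|^2\le Cs^{-\delta}$. Moreover, $|\mu-m(\gamma)|\le Cs^{-\delta}$.*

*(b) We have $c/\log^Gs\le\kappa\le1$.*

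*Proof.* See Appendix A.0.3. □

The remaining lemma is classical, and I include its proof for completeness.

**Lemma 4.4.** $\mathbb V(\mathcal F-\dot{\mathcal F})\preceq(s/N)^2\,\mathbb V(T)$.

*Proof.* See Appendix A.0.4. □

**Theorem 4.1.** *Under Assumptions 4.1–4.4, the following hold for all large $s$.*

*(i) $cI_M\preceq\mathbb V(T)\preceq CI_M$.*

*(ii) With $\Gamma_s=\mathbb E[w(Z_1)^2\Gamma(Z_1)]/\mathbb E[w(Z_1)^2]$,*
$$\mathbb V(\dot T)=\kappa\,\Gamma_s+O(s^{-\delta/2}),\qquad\kappa\ge c/\log^Gs.$$

*(iii) The trace satisfies*
$$\frac sN\operatorname{tr}\big(\mathbb V(\dot T)^{-1}\mathbb V(T)\big)\le C\,\frac{s\log^Gs}{N}.$$
*In particular, (1) holds for $s\asymp N^\beta$ and every $0<\beta<1$.*

*(iv) If also Assumption 4.5 holds, $s\to\infty$ and $s\log^G(s)/N\to0$, then*
$$\Sigma^{-1/2}(\mathcal F-\mu)\xrightarrow{d}\mathcal N(0,I_M).$$
*When $s\asymp N^\beta$ with $1/(1+2\delta)<\beta<1$, the center $\mu$ may be replaced by $m(\gamma)$.*

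*Proof.* See Appendix A.0.5. □

Parts (i)–(iii) correspond to the three assertions of the source's Theorem 6.1. Here $\mathbb V(T)$ is the covariance of a single randomized tree. Averaging over $\xi$ reduces this matrix and leaves $\dot T$ unchanged, so (iii) and the upper bound in (i) also hold for $\mathbb E_\xi T$.

The source writes its off-diagonal assertion with the symbol $o(\cdot)$, but derives it from a lower bound of order $1/\log^Gs$. Part (ii) gives the precise statement. An off-diagonal entry of $\mathbb V(\dot T)$ has magnitude at least $c/\log^Gs$ whenever the corresponding entry of $\Gamma$ keeps one sign and stays away from zero. Some such condition is necessary, since the entry vanishes when $m$ is constant and $\Gamma$ is diagonal.

The same argument covers policy effects and several test points.

**Corollary 4.1** (Policy Effects). *Let each observation include a policy indicator $P_i\in\{0,1\}$, which the splits may use, with $\mathbb P(P_i=1\mid Z_i)$ bounded away from zero and one. Impose Assumptions 4.1–4.5, with the moment conditions holding in each arm and with the following leaf-size rule. The leaf $\ell$ holds at most $2k-1$ estimation points from one of the arms and, except with probability $O(1/s)$, at least one from each.*

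*Let $T$ be the difference of the two arm means in $\ell$, where an empty arm has mean zero. Then Theorem 4.1 holds, with $w$ and $\Gamma$ evaluated at $(Z_1,P_1)$ and with $m(\gamma)$ replaced by*
$$\theta(\gamma)=\mathbb E(Y_1\mid Z_1=\gamma,P_1=1)-\mathbb E(Y_1\mid Z_1=\gamma,P_1=0).$$

*Proof.* See Appendix A.0.6. □

**Corollary 4.2** (Several Test Points). *Under the conditions of Theorem 4.1(iv), the vectors $\Sigma^{-1/2}(\mathcal F-\mu)$ at finitely many distinct fixed test points converge jointly to independent standard normal vectors.*

*Proof.* See Appendix A.0.7. □

## 5 Conclusion

Under the assumptions above, normality of a multivariate honest forest follows from two properties of its leaves. Small volume gives the projection enough variance. Small diameter makes the projection a scalar multiple of the residual, up to a negligible term. One count of points in boxes yields both properties.

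The results concern the forest averaged over all subsamples, with the map $g$ held fixed. They do not address the estimation of $g$, a finite number of trees, or the bootstrap estimate of $\Sigma$.

## Appendix

### A.0.1 Lemma 4.1

*Proof.* For a fixed box $R$, the count $n(R)$ is binomial, with mean $\nu$ between $cs|R|$ and $Cs|R|$. Since $\mathbb Ee^{n(R)}\le e^{2\nu}$ and $\mathbb Ee^{-n(R)}\le e^{-\nu/2}$, Markov's inequality gives
$$\nu/2-x\le n(R)\le2\nu+x$$
except with probability $2e^{-x}$.

Take $x=(2G+2)\log s$. Let $\Omega$ be the event that this holds for all boxes with corners on the grid $\{0,1/s,\dots,1\}^G$, and that no $Z_i$ lies on a grid hyperplane. There are at most $s^{2G}$ such boxes, so $\mathbb P(\Omega^c)\le2/s^2\le1/s$.

Up to its boundary, any box lies between two grid boxes, the inner one possibly empty, whose volumes are within $2G/s$ of its own. This changes $s|R|$ by at most $2G$, which the term $C\log s$ absorbs. □

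### A.0.2 Lemma 4.2

*Proof.* (a) Since $n(\ell)\le2k-1$, Lemma 4.1 gives $|\ell|\le C\log(s)/s$ on $\Omega$. Let $r$ be the largest integer for which $2^{-r-G}$ is at least this bound. Define
$$H=\bigcup_{r_1+\dots+r_G=r}\ \prod_{j=1}^G\big[\gamma_j-2^{-r_j},\ \gamma_j+2^{-r_j}\big],$$
where the $r_j$ are nonnegative integers. There are at most $(r+1)^{G-1}\le C\log^{G-1}s$ boxes, each of volume $2^{G-r}\le C\log(s)/s$. This proves the bound on $|H|$.

Let $a_1,\dots,a_G$ be the side lengths of $\ell$. On $\Omega$, the nonnegative integers $\lfloor\log_2(1/a_j)\rfloor$ sum to at least $\log_2(1/|\ell|)-G\ge r$. Lower them to nonnegative integers $r_j$ that sum to $r$. Then $a_j\le2^{-r_j}$ for all $j$. Since $\gamma\in\ell$, we obtain $\ell\subseteq H$.

(b) Work on $\Omega$, and consider a node $R$ with $|R|\ge s^{-1/2}$. Then $\log s=o(s|R|)$, so $n(R)\ge cs|R|\ge2k$ and the node is split. Each child $R'$ satisfies
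$$Cs|R'|+C\log s\ge n(R')\ge\alpha cs|R|.$$
Hence $|R'|\ge\rho|R|$ for a constant $\rho\in(0,1/2]$. As this holds for both children, the side that is cut keeps at most a fraction $1-\rho$ of its length.

Put $t_*=\lfloor\log s/(2\log(1/\rho))\rfloor$. By induction, for each $t\le t_*$, the node of depth $t$ containing $\gamma$ exists and has volume at least $\rho^t\ge s^{-1/2}$. Let $a_{j,t}$ be its $j$-th side.

Condition on the data and $\mathcal I$, which determine $\Omega$. By Assumption 4.3, each of the first $t_*$ splits multiplies the conditional expectation of the $j$-th side by at most $1-\rho\pi/G$. Therefore
$$\mathbb E(a_{j,t_*}\mathbf 1_\Omega)\le(1-\rho\pi/G)^{t_*}\le Cs^{-\delta}$$
for some $\delta\in(0,1]$. On $\Omega$ we have $\operatorname{diam}(\ell)\le\sum_ja_{j,t_*}$, and $\Omega^c$ contributes at most $\sqrt G/s$ to the expectation. □

If balance is measured on a training sample whose size is at least a constant fraction of $s$, apply Lemma 4.1 to that sample too and use its counts for the children.

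### A.0.3 Lemma 4.3

*Proof.* (a) Write $T=B+\sum_iW_i\varepsilon_i$, where $B=\sum_iW_im(Z_i)$.

The weight $W_i$ does not depend on $Y_i$: it is zero if $i\notin\mathcal I$, and otherwise the splits ignore $Y_i$. Moreover, $\varepsilon_i$ has mean zero given $\xi$, $Z_i$ and the other observations. Thus
$$\mathbb E(W_1\varepsilon_1\mid A_1)=w(Z_1)\varepsilon_1,\qquad\mathbb E(W_i\varepsilon_i\mid A_1)=0\quad(i\ne1).$$
It follows that $\mu=\mathbb EB$, and that the identity holds with $b(A_1)=\mathbb E(B\mid A_1)-\mu$.

Since $m$ is Lipschitz, $|B-m(\gamma)|\le C\operatorname{diam}(\ell)\le C$. Hence $b$ is bounded, and Lemma 4.2(b) bounds $|\mu-m(\gamma)|$. The $b(A_i)$ are the projections of $B-\mu$ onto $s$ mutually orthogonal subspaces. Bessel's inequality and Lemma 4.2(b) give
$$s\,\mathbb E|b(A_1)|^2\le\mathbb E|B-\mu|^2\le\mathbb E|B-m(\gamma)|^2\le Cs^{-\delta}.$$

(b) The weights sum to one, so $\kappa\le s\,\mathbb Ew(Z_1)=1$. On $\Omega$, all the weight lies in $H$. By symmetry and Cauchy–Schwarz,
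$$\frac12\le\mathbb E\sum_{i=1}^sW_i\mathbf 1\{Z_i\in H\}=s\,\mathbb E\big[w(Z_1)\mathbf 1\{Z_1\in H\}\big]\le\sqrt{\kappa\cdot s\,\mathbb P(Z_1\in H)}\le\sqrt{C\kappa\log^Gs}.\qquad\square$$

### A.0.4 Lemma 4.4

*Proof.* Fix $u\in\mathbb R^M$ and let $f=u^\top\mathbb E_\xi T$. The Hoeffding decomposition of a symmetric square-integrable function of i.i.d. variables (Hoeffding, 1948; Efron and Stein, 1981) states that
$$f-\mathbb Ef=\sum_{\emptyset\ne J\subseteq\{1,\dots,s\}}f_{|J|}(A_J).$$
Here $f_1=u^\top h$, and the terms $f_{|J|}(A_J)$ are centered and uncorrelated for distinct index sets $J$. Let $v_r=\mathbb Ef_r^2$.

In $u^\top\mathcal F$, each index set of size $r$ has coefficient $q_r=\binom sr/\binom Nr\le(s/N)^r$. The terms with $r=1$ form $u^\top(\dot{\mathcal F}-\mu)$. Therefore
$$\mathbb V\big(u^\top(\mathcal F-\dot{\mathcal F})\big)=\sum_{r=2}^sq_r\binom srv_r\le\Big(\frac sN\Big)^2\mathbb V(f)\le\Big(\frac sN\Big)^2\mathbb V(u^\top T).\qquad\square$$

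### A.0.5 Theorem 4.1

*Proof.* (i) By convexity and honesty,
$$\mathbb E|T|^2\le\sum_i\mathbb E\big[W_i\,\mathbb E(|Y_i|^2\mid Z_i)\big]\le C.$$
Given $\xi$, all the $Z_i$ and the outcomes outside $\mathcal I$, the weights are fixed and the remaining outcomes are independent. Hence
$$\mathbb V(T)\succeq\mathbb E\sum_iW_i^2\,\Gamma(Z_i)\succeq\frac{\lambda}{2k-1}I_M.$$

(ii) Insert $h=w\varepsilon+b$ into $\mathbb V(\dot T)=s\,\mathbb E(hh^\top)$. The leading term is $\kappa\Gamma_s$. By Lemma 4.3 and Cauchy–Schwarz, the other terms are $O(s^{-\delta/2})$.

(iii) We have $\Gamma_s\succeq\lambda I_M$ and $s^{-\delta/2}=o(\kappa)$. Thus (ii) gives
$$\mathbb V(\dot T)\succeq\tfrac12\lambda\kappa\,I_M.\tag{2}$$
Consequently,
$$\operatorname{tr}\big(\mathbb V(\dot T)^{-1}\mathbb V(T)\big)\le\frac{2\operatorname{tr}\mathbb V(T)}{\lambda\kappa}\le C\log^Gs.$$

(iv) By Lemma 4.4, $\mathbb E|\Sigma^{-1/2}(\mathcal F-\dot{\mathcal F})|^2$ is at most the left side of (iii), which tends to zero. It remains to treat
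$$\Sigma^{-1/2}(\dot{\mathcal F}-\mu)=\sum_{i=1}^NU_i,\qquad U_i=\frac sN\Sigma^{-1/2}h(A_i).$$
The $U_i$ are i.i.d. and centered, and their covariances sum to $I_M$. By the Lindeberg–Feller theorem (van der Vaart, 1998, Proposition 2.27), the sum tends to $\mathcal N(0,I_M)$ provided that $N\,\mathbb E\big(|U_1|^2\mathbf 1\{|U_1|>\eta\}\big)\to0$ for every $\eta>0$.

By (2), $|U_1|^2\le2s|h|^2/(\lambda\kappa N)$. So $|U_1|>\eta$ forces
$$|h|>t_N:=\eta\sqrt{\lambda\kappa N/(2s)},$$
and $t_N\to\infty$. Since $b$ is bounded and $w\le1$, for large $N$ this event implies $|h|\le2w|\varepsilon_1|$ and $|\varepsilon_1|>t_N/2$. Therefore
$$N\,\mathbb E\big(|U_1|^2\mathbf 1\{|U_1|>\eta\}\big)\le\frac{8s}{\lambda\kappa}\,\mathbb E\big[w(Z_1)^2\big]\,\tau(t_N/2)=\frac8\lambda\,\tau(t_N/2)\to0.$$

Finally, (2) and Lemma 4.3 give $|\Sigma^{-1/2}(\mu-m(\gamma))|^2\le CNs^{-1-2\delta}\log^Gs$. This tends to zero when $\beta(1+2\delta)>1$. □

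### A.0.6 Corollary 4.1

*Proof.* Write $T=\sum_iW_i\tilde Y_i$ with $\tilde Y_i=(2P_i-1)Y_i$. The weight $W_i$ is now the reciprocal of the leaf count in arm $P_i$ for estimation points in $\ell$, and zero otherwise. Condition on $(Z_i,P_i)$ wherever the proofs above condition on $Z_i$.

By overlap, Lemma 4.1 holds for the counts in each arm. This suffices for Lemma 4.2, because $\ell$ has at most $2k-1$ points in one arm, whereas a node of volume at least $s^{-1/2}$ has at least $2k$ in both.

The weights lie in $[0,1]$ and sum to at most two, so $B$ is bounded and $\kappa\le2$. Outside an event of probability $O(1/s)$,
$$\sum_iW_i=2,\qquad\sum_iW_i^2\ge\frac1{2k-1},\qquad|B-\theta(\gamma)|\le C\operatorname{diam}(\ell).$$
Together with honesty, symmetry and support in $\ell$, these are the only properties of the weights used in Appendices A.0.3–A.0.5. Those proofs therefore apply with different constants. □

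### A.0.7 Corollary 4.2

*Proof.* For fixed $\eta>0$, Lemma 4.2(b) gives
$$s\,\mathbb E\big[w(Z_1)\mathbf 1\{|Z_1-\gamma|\ge\eta\}\big]\le\mathbb P(\operatorname{diam}(\ell)\ge\eta)=O(s^{-\delta}).$$
Let primes refer to a second test point, and take $\eta=|\gamma-\gamma'|/2$. Every $z$ is at distance at least $\eta$ from one of the two points. Since $w,w'\le1$, we obtain $s\,\mathbb E(ww')=O(s^{-\delta})$.

Lemma 4.3 then gives $s\,\mathbb E(hh'^\top)=O(s^{-\delta/2})$. By (2), the covariance between $\sum_iU_i$ and $\sum_iU_i'$ is $O(s^{-\delta/2}\log^Gs)$, which tends to zero. Lindeberg's condition for each of finitely many blocks implies it for the stacked vector, and the remainders vanish as before. □

### A.0.8 Two Counterexamples

Let $G=k=1$ and $\gamma=0$, and let $Z_i$ be uniform. Use median splits and take $\mathcal I=\{1,\dots,s\}$. Assumptions 4.1, 4.3 and 4.4 hold with $\alpha=1/3$. The tree returns the outcome at the smallest $Z_i$, so $w(z)=(1-z)^{s-1}$ and $\kappa=s/(2s-1)$.

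*Coordinatewise variance bounds do not imply (1).* Let $Y=(e,\,e+\varphi(Z))$, where $e$ is standard normal and independent of $Z$. Let $\varphi$ be smooth with values in $[0,1]$, equal to zero on $[0,1/2]$ and to one on $[3/5,1]$. Both conditional variances equal one, and the conditional first and second moments are Lipschitz.

For any $v\in\mathbb R^2$,
$$v^\top h=(v_1+v_2)\,w(Z_1)e_1+v_2\,b_0(Z_1),$$
where $b_0$ is the centered version of the nonconstant function $\mathbb E(\varphi(\min_iZ_i)\mid Z_1)$. The two terms are uncorrelated, so $\mathbb V(\dot T)$ is invertible.

Take $u=(-1,1)$, so that $u^\top T=\varphi(\min_iZ_i)$. This variable equals zero with probability at least $1/2$ and one with probability at least $(2/5)^s$. Also, $0\le\mathbb E(u^\top T\mid A_1)\le2^{1-s}$. Hence
$$\operatorname{tr}\big(\mathbb V(\dot T)^{-1}\mathbb V(T)\big)\ge\frac{\mathbb V(u^\top T)}{\mathbb V(u^\top\dot T)}\ge\frac{(2/5)^s/2}{s\,4^{1-s}}=\frac{(8/5)^s}{8s}.$$
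The left side of (1) therefore diverges for $s\asymp N^\beta$ and every $0<\beta<1$.

*Lipschitz moments do not imply normality.* Let $M=1$. Given $Z=z$, let $Y=\pm1/z$ with probability $z^2/2$ each, and let $Y=0$ otherwise. Then $m=0$ and $\Gamma=1$, so Assumption 4.2 holds, $\mu=0$, and $\Sigma=\kappa s/N\ge s/(2N)$. However,
$$\mathbb E|\mathcal F|\le\mathbb E|T|=\mathbb E\min_iZ_i=\frac1{s+1}.$$
Thus $\Sigma^{-1/2}(\mathcal F-\mu)\to0$ in probability when $s\asymp N^\beta$ with $1/3<\beta<1$. Assumption 4.5 cannot simply be dropped from Theorem 4.1(iv).
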